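\documentclass[sigconf,nonacm]{acmart}

\newtheorem*{wgthm}{Wu and Ghosal's Theorem}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title[A Short Proof of Robustness for Bayesian Knockoffs]{A Short Proof of False Discovery Rate Control for Nonparametric Bayesian Knockoff Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Knockoff filtering controls the false discovery rate (FDR) when the distribution of the features is known, but in applications this distribution must be estimated. Martens, Banerjee, Qi and Shi estimate it with a Gaussian Dirichlet process mixture (GDPM) and show that any excess of the FDR over its target $q$ vanishes as the unlabeled sample grows. Their proof combines posterior consistency, a robustness theorem of Barber, Cand\`es and Samworth, and an analysis of log ratios of conditional densities. This paper derives the result directly from posterior consistency, using one counting step and one change of distribution. The proof takes no theorem about knockoffs as given and uses no density ratios or martingales. With $n$ labeled observations and $p$ features, it bounds the FDR of knockoff+, and the modified FDR of the knockoff filter, by $q(1+np\Delta)$, where $\Delta$ is the expected $L_1$ error of the fitted density.
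\end{abstract}

\maketitle

\section{INTRODUCTION}
Studies of gene expression or medical records often screen hundreds of candidate predictors, of which few matter. A list of selected features is useful only if most of its entries are real, a requirement usually expressed through the false discovery rate (FDR) \citep{BH95}. Knockoff filtering \citep{BC15,CFJL18} meets it by making each feature compete with a synthetic copy. The Model-X version allows any relationship between the outcome and the features, but it needs the feature distribution in order to build the copies.

Gaussian mixtures are a flexible way to estimate that distribution. \citet{GGZ19} constructed knockoffs for finite mixtures. \citet{MBQS} then proposed the Gaussian Dirichlet process mixture (GDPM), which learns the number of components from the data. Their main theorem states that the FDR is at most $q+\epsilon$ once the model has been fitted to enough unlabeled observations. They deduce it from the consistency theorem of \citet{WG10} and the robustness theorem of \citet{BCS20}. The first concerns the $L_1$ error of a joint density and the second concerns log ratios of conditional densities, so most of their proof is spent converting one kind of error into the other.

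Other notions of error have been studied. \citet{FGL23} couple approximate knockoffs with exact ones, under conditions on the statistics and the signal strength. \citet[Section 8.2]{Z26} bounds the excess FDR by the total variation distance between the conditional law of the null signs and that of fair coins. That bound rests on the theorem for exact knockoffs, and its error term would still have to be related to the fitted density. For a single conditional independence test, \citet[Theorem 4]{BWBS20} bound the excess type I error by the total variation error of the feature model.

We give a proof that works with the $L_1$ error throughout. Both of its ideas have precedents. The counting step is the leave-one-out argument of \citet{BCS20}, which we prove in a few lines as a deterministic inequality. The change of distribution follows the principle of \citet{BWBS20}. Our contribution is to join them, one null feature at a time. This removes both the likelihood ratio analysis behind the robustness theorem and the conversion needed to apply it.

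Section 2 describes the generator and the filters. Section 3 states the guarantee, and Section 4 compares the proof with the earlier one. The appendix contains all proofs.

\section{THE GDPM GENERATOR AND THE KNOCKOFF FILTERS}

\subsection{Data and Model}
The labeled data are $n$ independent copies of $(X,Y)$, collected as $(\mathbf X,\mathbf Y)$. The feature vector $X$ has density $f^*$ on $\mathbb R^p$, and $Y$ takes values in a Euclidean space. The set of null features is
\[
H_0=\{j: Y\perp X_j\mid X_{-j}\}.
\]
A GDPM is fitted to $m$ further independent draws from $f^*$, giving a posterior distribution $\Pi_m$ on densities. The fitted density $f_m$ may be either the posterior predictive density $\int f\,d\Pi_m(f)$ or a draw from $\Pi_m$. As in the theorem of \citet{MBQS}, the fit is independent of the labeled data. We write
\[
\Delta_m=E\|f_m-f^*\|_1 .
\]

\subsection{Knockoff Generation}
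A \emph{knockoff sampler} for a density $f$ is a Markov kernel $K$ such that, for every $j$, the law
\begin{equation}\label{eq:swap}
f(x)\,dx\,K(x,d\tilde x)\ \text{ is invariant under } x_j\leftrightarrow\tilde x_j .
\end{equation}
The knockoff matrix $\widetilde{\mathbf X}$ is obtained by applying a sampler for $f_m$, chosen measurably from the fit, independently to each row of $\mathbf X$ and without reference to $\mathbf Y$.

Property \eqref{eq:swap} involves only the fitted density. It is part of the setting of \citet[Section 2.2]{BCS20}, and so is also required by the proof of \citet{MBQS}, which applies their theorem. Proposition \ref{prop:coord} below shows that it cannot be omitted.

Every Gaussian mixture has such a sampler \citep{CFJL18,GGZ19}. Draw a component, with mean $\mu$ and covariance $\Sigma$, from the mixing distribution. Given the component, let $(X,\widetilde X)$ be Gaussian with mean $(\mu,\mu)$ and covariance
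\[
\begin{pmatrix}\Sigma&\Sigma-sI\\ \Sigma-sI&\Sigma\end{pmatrix},
\qquad s=\lambda_{\min}(\Sigma).
\]
Each of these laws is invariant under swaps, hence so is their mixture. Take $K$ to be the resulting conditional law of $\widetilde X$ given $X$.

\subsection{Feature Selection}
For $w\in\mathbb R^p$, let $w^j$ denote $w$ with the sign of coordinate $j$ reversed. The vector $W$ of importance statistics is any measurable function of $(\mathbf X,\widetilde{\mathbf X},\mathbf Y)$ with the usual antisymmetry property: exchanging the $j$th columns of $\mathbf X$ and $\widetilde{\mathbf X}$ turns $W$ into $W^j$.

Fix $q\in(0,1)$, and put $c=1$ for the knockoff+ filter and $c=0$ for the knockoff filter. Let
\[
R_t(w)=|\{k:w_k\ge t\}|,\qquad N_t(w)=|\{k:w_k\le -t\}|.
\]
The threshold $T(w)$ is the least nonzero $t\in\{|w_1|,\dots,|w_p|\}$ with
\begin{equation}\label{eq:thr}
c+N_t(w)\le q\,(R_t(w)\vee1),
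\end{equation}
or $\infty$ if there is none. The selected set is $\widehat S=\{j:w_j\ge T(w)\}$. Define
\[
\ell(w)=
\begin{cases}
|\widehat S\cap H_0|\,/\,(|\widehat S|\vee1), & c=1,\\
|\widehat S\cap H_0|\,/\,(|\widehat S|+q^{-1}), & c=0.
\end{cases}
\]
Then $E\ell(W)$ is the FDR when $c=1$ and the modified FDR (mFDR) when $c=0$.

\section{LARGE SAMPLE ROBUSTNESS OF THE GENERATOR}
The hypothesis of \citet{MBQS} is that conditions B5--B7 of \citet{WG10} hold. These regularity conditions serve to invoke Theorem 3 of that paper. We quote it as \citet{MBQS} apply it, and need only convergence in probability.

\begin{wgthm}
Under these conditions the posterior is $L_1$-consistent at $f^*$. That is, for every $\eta>0$,
\begin{equation}\label{eq:cons}
\Pi_m\{f:\|f-f^*\|_1>\eta\}\longrightarrow0
\end{equation}
in probability as $m\to\infty$.
\end{wgthm}

The conditions play no other role here, so we take \eqref{eq:cons} itself as the hypothesis. The following statement therefore contains Theorem 1 of \citet{MBQS}.

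\begin{thm}\label{thm:main}
Assume \eqref{eq:cons}. For each $\epsilon>0$ there is an $M_\epsilon$ such that, for all $m\ge M_\epsilon$, the knockoff+ filter has $\mathrm{FDR}\le q+\epsilon$ and the knockoff filter has $\mathrm{mFDR}\le q+\epsilon$. More precisely, $\Delta_m\to0$, and for every $m$ both filters satisfy
\begin{equation}\label{eq:bound}
E\ell(W)\le q\,(1+n|H_0|\Delta_m).
\end{equation}
\end{thm}

The proof bounds $\ell(W)/q$ by a sum with one term for each null feature. If the sign of $W_j$ is reversed in the $j$th term, for every $j$, the sum becomes at most one. Each reversal would leave the expectation unchanged if the features came from $f_m$, so under $f^*$ it costs at most $n\|f_m-f^*\|_1$.

Two supplements follow, neither of which is needed for the theorem. The first removes the factor $|H_0|$ for positive densities.

\begin{prop}\label{prop:pos}
If $f^*>0$ almost everywhere, then both filters satisfy $E\ell(W)\le q+n\Delta_m/2$.
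\end{prop}

The second concerns implementation. The sampling formula in Section 2.3 of \citet{MBQS} draws each $\widetilde X_j$ separately from its fitted conditional law given $X_{-j}$. This need not give \eqref{eq:swap}, and the guarantee can then fail even for a perfect fit.

\begin{prop}\label{prop:coord}
Suppose instead that, given $X$, the $\widetilde X_j$ are drawn independently from $f_m(\cdot\mid X_{-j})$. For all $q,\gamma\in(0,1)$ there are $n$, $p$, a Gaussian $f^*$, an outcome and an antisymmetric statistic for which knockoff+ has $\mathrm{FDR}\ge\gamma-np\Delta_m$ for every $m$.
\end{prop}

\section{DISCUSSION}
The earlier proof has two layers. The robustness theorem of \citet{BCS20} computes the likelihood ratio of a swap, turns it into a bound on the conditional odds of a null sign, and then applies a leave-one-out argument. To use that theorem, \citet{MBQS} pass from $L_1$ convergence to convergence in probability of joint densities, marginal densities and their logarithms, at both the observed and the knockoff points. Of these steps, our proof keeps only the leave-one-out count. It also dispenses with the boundedness of $f^*$ and the common support used along the way. Exact knockoff control is not an input, since it is the case $f_m=f^*$ of the same calculation.

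Posterior consistency is the starting point of both proofs, and we do not verify it for any particular prior. \citet{WG10} treat mixtures with a common covariance matrix. \citet[Theorem 2]{CD17} give sufficient conditions for \eqref{eq:cons} when the covariance varies between components, and Theorem \ref{thm:main} applies there unchanged.

The explicit bound shows that one $M_\epsilon$ serves all outcome models, statistics, samplers and levels $q$. It also allows $n$ to grow with $m$, provided that $n\Delta_m\to0$. Like the original theorem, it does not cover a generator fitted to the labeled features themselves.

\section{APPENDIX}

\subsection{Proof of Theorem \ref{thm:main}}
Define
\[
a_j(w)=\frac{\mathbf 1\{w_j\ge T(w)\}}{1+N_{T(w)}(w)}\in[0,1].
\]
These are the summands in the leave-one-out argument of \citet{BCS20}. Up to a factor $p$, they are also the e-values of \citet{RB24}.

\begin{lem}\label{lem:count}
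For every $w\in\mathbb R^p$,
\[
\ell(w)\le q\sum_{j\in H_0}a_j(w)
\qquad\text{and}\qquad
\sum_{j=1}^p a_j(w^j)\le1 .
\]
\end{lem}

\begin{proof}
The first inequality is trivial if nothing is selected. Otherwise \eqref{eq:thr} gives $1+N_{T(w)}(w)\le q|\widehat S|+1-c$, and the right side is $q$ times the denominator of $\ell(w)$.

The nonzero terms of the second sum are indexed by the set $J=\{j:w_j\le-T(w^j)\}$. Suppose $J$ is nonempty and let $t=\min_{j\in J}T(w^j)$. Every $j\in J$ has $w_j\le-t$, so $N_t(w)\ge|J|$ and
\[
R_t(w^j)=R_t(w)+1,\qquad N_t(w^j)=N_t(w)-1 .
\]
Neither these counts nor the candidate thresholds depend on $j\in J$. Since $t$ satisfies \eqref{eq:thr} for one such $w^j$, it does so for all of them. By minimality of $t$, every $j\in J$ has $T(w^j)=t$, and hence $a_j(w^j)=1/N_t(w)\le1/|J|$.
\end{proof}

\begin{lem}\label{lem:flip}
Suppose the knockoffs come from a sampler $K$ for a fixed density $f$. Then for each $j\in H_0$,
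\[
E\,a_j(W)\le E\,a_j(W^j)+n\|f-f^*\|_1 .
\]
\end{lem}

\begin{proof}
Let $L_j(x_{-j},dy)$ be a version of the conditional law of $Y$ given $X_{-j}$, defined for all $x_{-j}$. As $j$ is null, the rows of $(\mathbf X,\widetilde{\mathbf X},\mathbf Y)$ are independent with law
\[
f^*(x)\,dx\;K(x,d\tilde x)\;L_j(x_{-j},dy).
\]
Write $E_j$ for expectation when $f^*$ is replaced by $f$ in this formula. The new law is invariant under $x_j\leftrightarrow\tilde x_j$, by \eqref{eq:swap} and because $L_j$ involves neither coordinate. By antisymmetry, $D=a_j(W)-a_j(W^j)$ has $E_jD=0$. The two experiments differ only in the density of $\mathbf X$, and $|D|\le1$. Therefore
\[
ED=ED-E_jD\le\|(f^*)^{\otimes n}-f^{\otimes n}\|_1\le n\|f^*-f\|_1 ,
\]
where the last step replaces one factor at a time.
\end{proof}

For a fixed density $f$ and its sampler, the two lemmas give
\begin{align*}
E\ell(W)&\le q\sum_{j\in H_0}\bigl(E\,a_j(W^j)+n\|f-f^*\|_1\bigr)\\
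&\le q\,\bigl(1+n|H_0|\,\|f-f^*\|_1\bigr).
\end{align*}
The fit is independent of the labeled data, so this holds conditionally on the fit with $f=f_m$. Averaging gives \eqref{eq:bound}.

Finally, two densities are at $L_1$ distance at most $2$, so for any $\eta>0$,
\begin{align*}
\Delta_m&\le E\int\|f-f^*\|_1\,d\Pi_m(f)\\
&\le\eta+2E\,\Pi_m\{f:\|f-f^*\|_1>\eta\}.
\end{align*}
The first step is Jensen's inequality for the predictive density and an equality for a posterior draw. By \eqref{eq:cons} and bounded convergence, $\Delta_m\to0$. Choose $M_\epsilon$ so that $np\Delta_m\le\epsilon$ for all $m\ge M_\epsilon$. \qed

\subsection{Proof of Proposition \ref{prop:pos}}
We may assume $H_0\ne\emptyset$. Condition on the fit and put $f=f_m$. The kernels $L_j$, $j\in H_0$, are all versions of the law of $Y$ given $X$. Since $f^*>0$, they agree for Lebesgue almost every $x$, so the expectations $E_j$ equal a common expectation $E_0$. By Lemma \ref{lem:count} and the identity $E_jD=0$,
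\[
E_0\ell(W)\le q\sum_{j\in H_0}E_0\,a_j(W^j)\le q .
\]
As $|\ell-\frac12|\le\frac12$, the comparison in Lemma \ref{lem:flip} gives $E\ell(W)-E_0\ell(W)\le n\|f-f^*\|_1/2$. Now average over the fit. \qed

\subsection{Proof of Proposition \ref{prop:coord}}
Take an even $p\ge1/q$. Let the features form independent pairs $\{j,j'\}$, each standard bivariate normal with correlation $\rho=1/2$. Let $Y$ be independent of $X$, so that all features are null. The statistic
\[
W_j=\frac1n\sum_{i=1}^n(X_{ij}-\widetilde X_{ij})(X_{ij'}+\widetilde X_{ij'})
\]
is antisymmetric.

First suppose that $f_m=f^*$. Then $\widetilde X_j=\rho X_{j'}+\sqrt{1-\rho^2}\,Z_j$ with independent standard normal noise $Z_j$, so
\[
EW_j=\rho+\rho-\rho-\rho^3>0 .
\]
By the law of large numbers, we can fix $n$ so that all the $W_j$ are positive with probability at least $\gamma$. On that event $t=\min_jW_j$ satisfies \eqref{eq:thr}, every feature is selected, and $\ell(W)=1$. Thus $\mathrm{FDR}\ge\gamma$.

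For a general fit, let $g^*$ and $g_m$ be the marginal densities of $X_{-j}$ under $f^*$ and $f_m$. The average $L_1$ error of the $j$th conditional is
\begin{align*}
\int g^*\Bigl|\frac{f^*}{g^*}-\frac{f_m}{g_m}\Bigr|\,dx
&\le\|f^*-f_m\|_1+\|g^*-g_m\|_1\\
&\le2\|f^*-f_m\|_1 .
\end{align*}
Replacing the $np$ conditional laws one at a time therefore changes the expectation of $\ell(W)\in[0,1]$ by at most $np\|f^*-f_m\|_1$. Averaging over the fit completes the proof. \qed

\end{document}
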